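# NEARLY TIGHT DETERMINISTIC QUERY BOUNDS FOR MULTIPLICATIVE PROXIMATION, WITH APPLICATION TO ENTROPY-SMOOTH CONVEX MINIMIZATION

Claude

*Autonomous unpublished manuscript*

McLinden's analogue of Moreau's theorem yields a multiplicative proximal mapping on the positive orthant of $R^n$. We determine, within one logarithmic factor, how many evaluations of this mapping a deterministic method needs to solve the associated convex minimization problem to accuracy $\varepsilon$, when some solution has coordinate sum at most one. The answer is $\min\{1/\varepsilon,\,(n/\varepsilon)^{1/3},\,n\}$. The same answer holds for the number of first-order queries needed to minimize over the simplex a convex function which is 1-smooth relative to the entropy. Only queries are counted; auxiliary computation is free. The middle term is achieved by a new accelerated method built on averaged logarithmic centers. When $n\ge\varepsilon^{-2-\delta}$ for a fixed $\delta>0$, we obtain the exact order $(\log n)/\varepsilon$, so that McLinden's own iteration and mirror descent are optimal there up to a constant factor.

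## 1. Introduction.

Let $P$ and $Q$ be the open and closed positive orthants of $R^n$. Let $f$ be a closed proper convex function such that $P$ meets both $\operatorname{dom} f$ and $\operatorname{dom} f^*$. McLinden [15, Theorem 1] proved that for each $z\in P$ the problem

$$(P_z)\qquad \min_x\Big\{f(x)-\sum z_k\log x_k\Big\}$$

has a unique solution $x^z$. Moreover, with $y^z=z/x^z$, the pair $(x^z,y^z)$ is the only one in $P\times P$ satisfying

$$y\in\partial f(x),\qquad x_ky_k=z_k\quad\forall k. \tag{1.1}$$

This is a multiplicative counterpart of Moreau's decomposition [16]. In [15, §6] it is used to transfer the Proximal Point Algorithm to the orthant. The resulting iteration $z\to x^z$ seeks a point with $e=(1,\dots,1)\in\partial f(x)$. Writing $|x|=\sum x_k$ and allowing boundary solutions, we arrive at the problem

$$(M)\qquad \min_{x\in Q}\{\varphi(x)\},\qquad \varphi(x)=f(x)-|x|.$$

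We fix the scale by assuming that $(M)$ has a solution with $|x|\le1$. Iterations of this kind were later analyzed in [7], [11], and about $(\log n)/\varepsilon$ steps give accuracy $\varepsilon$. For Moreau's mapping, Güler [8] reduced the corresponding count from $1/\varepsilon$ to $1/\sqrt\varepsilon$. We ask how many of the problems $(P_z)$ must be solved when the weights $z$ are chosen in the best possible way.

There is a companion question. Put $H(z)=\sum z_k\log z_k$ and $\Delta=\{z\in Q: |z|=1\}$. Call a continuous function $F:\Delta\to R$ *entropy-smooth* if both $F$ and $H-F$ are convex, and consider

$$(S)\qquad \min_{z\in\Delta}\{F(z)\}.$$

This is a basic instance of relative smoothness [3], [2], [14]. Mirror descent solves it with about $(\log n)/\varepsilon$ first-order queries, and the center of gravity method needs about $n\log(n/\varepsilon)$.

Accelerated Bregman methods are studied in [10], but their guarantees give no better exponent for the entropy. Dragomir, Taylor, d'Aspremont and Bolte [6] ruled out acceleration when the kernel may be chosen together with the objective. For the entropy itself, Aguirre and Ostrovskii [1] recently proved a lower bound of order $1/\varepsilon$ when $n$ is at least of order $\varepsilon^{-2}$. This is the closest earlier result. It leaves open the factor $\log n$ and the behavior in smaller dimensions.

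Let $N$ be the number of queries required by the best deterministic method for either $(M)$ or $(S)$, auxiliary computation being free. For $n\ge16$ and $\varepsilon\le1/16$ we prove (Theorem 4) that, within a factor $C\log(n/\varepsilon)$,

$$N\approx\begin{cases} n & \text{if } n\le\varepsilon^{-1/2},\\ (n/\varepsilon)^{1/3} & \text{if } \varepsilon^{-1/2}\le n\le\varepsilon^{-2},\\ 1/\varepsilon & \text{if } n\ge\varepsilon^{-2}.\end{cases}$$

In the middle range both classical methods can therefore be improved. At $\varepsilon=1/n$, for example, each is guaranteed to succeed in roughly $n$ queries, while roughly $n^{2/3}$ are necessary and sufficient. For $n\ge\varepsilon^{-2-\delta}$, with $\delta>0$ fixed, we find that $N$ has exactly the order $(\log n)/\varepsilon$ (Corollary 4A).

In §2 the two problems are linked through McLinden's parametric value function. The accelerated method (Theorem 1) occupies §§3 and 4. Its outer scheme is Lan's accelerated level method [12], and its centers are Gaussian versions of the Steiner points used for convex body chasing in [5], [17]. The rate $T^{-3}$ after $T$ queries is familiar from Euclidean-smooth functions on an $\ell_1$ ball; see [13] for a lower bound. We also recall slowly moving centers being used for problems with a fixed norm in recent work of Martínez-Rubio, Bullins, Guzmán and Molina. No novelty is claimed for these ingredients.

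The obstacle here is that an entropy-smooth function need not be smooth in any norm. Imposing $z_k\ge\varepsilon/n$ makes the Euclidean smoothness constant $n/\varepsilon$. Even a $T^{-3}$ rate then gives only $n^{1/3}\varepsilon^{-2/3}$ queries, which is never below $\min\{n,1/\varepsilon\}$. We instead put a logarithmic term into the Steiner point. An inequality of the type in [15, Corollary 1B] then lets each phase of the method produce a suitable norm for the next one.

The lower bounds (Theorems 2 and 3) are in §5. As in [9] and [1], they come from maxima of linear functions constructed in response to the queries. The results are assembled in §6.

Products, quotients, roots and logarithms of vectors are taken coordinatewise, and $0\log0=0$. We write $\Delta^\circ=\Delta\cap P$ and

$$D(u,z)=\sum\big(u_k\log(u_k/z_k)-u_k+z_k\big).$$

The letters $C$ and $c$ denote positive absolute constants which may change from line to line. Throughout, $n\ge2$, $0<\varepsilon\le1$, and $\Lambda=\log(2n/\varepsilon)$.

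## 2. The two problems and the classical upper bounds.

An entropy-smooth $F$ is differentiable on $\Delta^\circ$, since the convex functions $F$ and $H-F$ have a differentiable sum there. Let $\ell_z$ be its tangent affine function at $z\in\Delta^\circ$. The two convexity assumptions give

$$\ell_z(u)\le F(u)\le\ell_z(u)+D(u,z),\qquad\forall u\in\Delta. \tag{2.1}$$

A *query* for $(S)$ is a point $z\in\Delta^\circ$, and its answer is $\ell_z$. A query for $(M)$ is a point $z\in P$, and its answer is $(x^z,y^z,f(x^z))$. A *method* knows $n$ and $\varepsilon$. It chooses each query, and finally an output in $\Delta$ or $Q$ respectively, as a function of the preceding answers. Let $N_S(n,\varepsilon)$ and $N_M(n,\varepsilon)$ be the least numbers of queries with which some method comes within $\varepsilon$ of the optimal value on every instance.

For $z\in Q$, interpret a term of $(P_z)$ with $z_k=0$ as the constraint $x_k\ge0$, and put

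$$\mu(z)=\inf(P_z)+H(z)-|z|.$$

**PROPOSITION 1.** *The function $\mu$ is continuous on $Q$, both $\mu$ and $H-\mu$ are convex, and $\nabla\mu(z)=\log y^z$ on $P$. Moreover,*

$$\mu(z)=\sup_{y\in Q}\Big\{\sum z_k\log y_k-f^*(y)\Big\}, \tag{2.2}$$

$$\mu\le\varphi\ \text{ on } Q,\qquad \varphi(x^z)\le\mu(z)\ \text{ for } z\in P. \tag{2.3}$$

*A method for $(S)$ in dimension $n+1$ whose output is always strictly positive yields a method for $(M)$ in dimension $n$, with the same accuracy and one more query.*

*Proof.* The first sentence is contained in [15, Theorem 5, (3.14), (3.16), (3.34)], and (2.2) is [15, Theorem 1(iii)]. Taking $x=z$ in $(P_z)$ gives $\mu\le\varphi$. The other inequality in (2.3) follows from

$$\mu(z)=\varphi(x^z)+D(z,x^z).$$

The function $F(z,s)=\mu(z)$ is thus entropy-smooth on the simplex of $R^{n+1}$, and one query for $(M)$ supplies its tangent at a given positive point. Since $(M)$ has a solution with $|x|\le1$, we have $\min F\le\min_Q\varphi$. If $(z,s)$ is the output for $F$, then by (2.3) the point $x^z$ has the required accuracy.

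The following bounds are known. We give the short proofs in our normalization.

**PROPOSITION 2.** (a) *After $T$ steps from $e/n$, the iteration $z\to x^z$ solves $(M)$ with error at most $(1+\log n)/T$.*

(b) *Problem $(S)$ can be solved to accuracy $\varepsilon$ with $\lceil(\log n)/\varepsilon\rceil$ queries, and also with $Cn\Lambda$ queries. In both cases the output lies in $\Delta^\circ$.*

*Proof.* Let $x^t$ be the iterates in (a), and put $y^t=x^{t-1}/x^t\in\partial f(x^t)$. For $u\in Q$,

$$D(u,x^{t-1})-D(u,x^t)=\langle x^t,y^t-e\rangle-\langle u,\log y^t\rangle\ge\langle x^t-u,y^t-e\rangle\ge\varphi(x^t)-\varphi(u).$$

The choice $u=x^{t-1}$ shows that the values do not increase. Now sum over $t$ with $u$ a solution satisfying $|u|\le1$, for which $D(u,e/n)\le1+\log n$.

For (b), let $z^+\in\Delta^\circ$ minimize $\ell_z+D(\cdot,z)$ over $\Delta$. Its optimality condition and (2.1) give

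$$F(z^+)-F(u)\le D(u,z)-D(u,z^+),\qquad\forall u\in\Delta.$$

The same summation, with $D(u,e/n)\le\log n$, proves the first bound.

For the second, query $e/n$ and call the answer $\ell$. Then $\ell\le F\le\ell+\log n$. The set $\{u\in\Delta:\ell(u)\le\min_\Delta\ell+\log n\}$ has dimension $n-1$ and contains the minimizers of $F$, and $F$ varies on it by at most $2\log n$. On a $d$-dimensional convex body where a convex function varies by at most $V$, the best of $T$ center of gravity queries has error at most $V(2/3)^{T/d}$ [4, Theorem 2.1]. These queries are relative interior points, and the bound follows.

## 3. Averaged logarithmic centers.

Fix $w\in\Delta^\circ$. Write $Wu=u/\sqrt w$ and $\|u\|_w=\|Wu\|_2$. Let $\mathcal K(w)$ be the family of compact convex sets $K\subset\Delta$ such that

$$\sum u_k/w_k\le9n\quad\forall u\in K,\qquad\text{and}\qquad u\ge w/3\ \text{ for some } u\in K. \tag{3.1}$$

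Put $\zeta=3\sqrt{2\log(2n)/n}$. For $K\in\mathcal K(w)$ and $\xi\in R^n$, define

$$\Psi_K(\xi)=\max_{u\in K}\Big\{\langle\xi,Wu\rangle+\zeta\sum\log u_k\Big\}.$$

This is a problem of the form $(P_z)$ with $z=\zeta e$, and it has a unique maximizer $v_K(\xi)\in K\cap P$. Let $\xi$ be a standard Gaussian vector, and define the *center* of $K$ to be

$$v_K=\mathbf E\,v_K(\xi)\in K\cap P.$$

The next result says that the center retains the basic inequality of a logarithmic center, while moving little as $K$ shrinks.

**PROPOSITION 3.** (a) *For each $K\in\mathcal K(w)$,*

$$\sum u_k/(v_K)_k\le2n,\qquad\forall u\in K. \tag{3.2}$$

(b) *Let $K_0\supset K_1\supset\dots\supset K_J$ belong to $\mathcal K(w)$. Let $r>0$ and $R\ge0$ satisfy $12\sqrt n\exp(-R^2/4)\le r$. Then the number of indices $j$ with $\|v_{K_j}-v_{K_{j-1}}\|_w>r$ is at most*

$$30(R+1)\sqrt{2n\log(2n)}\,/\,r.$$

*Proof.* By the Cauchy-Schwarz inequality and (3.1), every $u\in K$ satisfies

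$$\|Wu\|_1\le|u|^{1/2}\Big(\sum u_k/w_k\Big)^{1/2}\le3\sqrt n. \tag{3.3}$$

Since $\mathbf E\|\xi\|_\infty\le\sqrt{2\log(2n)}$, it follows that

$$\mathbf E\max_{u\in K}\langle\xi,Wu\rangle\le\zeta n. \tag{3.4}$$

For fixed $u\in K$, optimality of $v=v_K(\xi)$ gives

$$\zeta\sum u_k/v_k\le\zeta n+\langle\xi,Wv\rangle-\langle\xi,Wu\rangle.$$

The right side has expectation at most $2\zeta n$. Jensen's inequality for $t\to1/t$ now gives (a).

For (b), observe that $\Psi_K$ is finite and convex. Its maximizer being unique, it is continuously differentiable with gradient $Wv_K(\xi)$. By (3.3) this gradient has Euclidean norm at most $3\sqrt n$. Gaussian integration by parts gives

$$Wv_K=\mathbf E[\xi\,\Psi_K(\xi)].$$

Put $Z_j=\Psi_{K_{j-1}}-\Psi_{K_j}$. This function is nonnegative and $6\sqrt n$-Lipschitz. The Gaussian Poincaré inequality, $\operatorname{Var}Z\le\mathbf E\|\nabla Z\|_2^2$, therefore yields

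$$(\mathbf EZ_j^2)^{1/2}\le\mathbf EZ_j+6\sqrt n.$$

Suppose that $\rho=\|v_{K_j}-v_{K_{j-1}}\|_w>r$. Let $\eta$ be the component of $\xi$ along the unit vector in the direction of $\mathbf E[\xi Z_j]$. Then $\eta$ is standard normal and $\rho=\mathbf E[\eta Z_j]$. Translating the normal density shows that $\mathbf E(\eta-R)_+^2\le\exp(-R^2/2)$. Hence

$$\begin{aligned}\rho&\le R\,\mathbf EZ_j+\mathbf E[(\eta-R)_+Z_j]\\&\le R\,\mathbf EZ_j+\exp(-R^2/4)\,(\mathbf EZ_j+6\sqrt n)\\&\le(R+1)\,\mathbf EZ_j+r/2.\end{aligned}$$

Each index being counted thus has $\mathbf EZ_j\ge r/(2R+2)$.

It remains to bound $\sum_j\mathbf EZ_j=\mathbf E\Psi_{K_0}-\mathbf E\Psi_{K_J}$. By (3.1) and the arithmetic-geometric mean inequality, $\sum\log(u_k/w_k)\le n\log9$ on $K_0$. Together with (3.4), this gives

$$\mathbf E\Psi_{K_0}\le\zeta n+\zeta\sum\log w_k+\zeta n\log9.$$

Using a fixed point $u\ge w/3$ of $K_J$, we also have

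$$\mathbf E\Psi_{K_J}\ge\zeta\sum\log w_k-\zeta n\log3.$$

The difference is at most $(1+\log27)\zeta n\le5\zeta n$. So there are at most $10(R+1)\zeta n/r$ such indices, which is the asserted bound.

## 4. An accelerated method.

Additional constraints cause no difficulty here. Let $X\subset\Delta$ be any closed convex set which meets $P$ and is known to the method. Problem $(S)$ is the case $X=\Delta$.

At any moment, let $\hat F\le F$ be the maximum of the tangents received so far, and put

$$K(\lambda)=\{u\in X:\hat F(u)\le\lambda\}.$$

For fixed $\lambda$, this set can only shrink as queries are made. The method runs in phases. Each starts from a triple $(a,G,w)$, with $w\in X\cap P$, such that

$$a\le\min_XF,\qquad F(w)\le a+G,\qquad\sum u_k/w_k\le9n\quad\forall u\in K(a+G). \tag{4.1}$$

To obtain the first triple, query $e/n$ and put $a=\min_X\ell_{e/n}$ and $G=2\log n$. The set $K(a+\log n)$ meets $P$, as one sees by moving a minimizer of $\ell_{e/n}$ slightly toward $X\cap P$. Let $w$ maximize $\sum\log u_k$ over this set.

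The first two conditions in (4.1) follow from (2.1). Optimality of $w$ gives $\sum u_k/w_k\le n$ on $K(a+\log n)$. That set contains the midpoint between any $u\in K(a+G)$ and a minimizer of $\ell_{e/n}$ over $X$. So the third condition holds, even with $2n$ in place of $9n$.

**THE METHOD.** If $G\le\varepsilon$, output $w$. Otherwise begin a phase by setting

$$\lambda=a+G/2,\qquad m=\lceil(n\Lambda^2/G)^{1/3}\rceil,\qquad\tau=1-4^{-1/m},\qquad r=\sqrt{Gm}/8,\qquad x=w.$$

At the start of the phase, and immediately after each query, test whether $K(a+G/4)$ is empty. If it is, end the phase with the new triple $(a+G/4,\,3G/4,\,w)$. Until then, repeat the following steps, with centers computed relative to $w$.

(i) Let $v$ be the center of $K(\lambda)$, and query $z=(1-\tau)x+\tau v$.

(ii) Let $v^+$ be the center of the updated set $K(\lambda)$. If $\|v^+-v\|_w\le r$, *accept* the step and replace $x$ by $(1-\tau)x+\tau v^+$. Otherwise *reject* it and leave $x$ unchanged. The new tangent is kept in both cases.

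(iii) Once $m$ steps have been accepted, end the phase with the new triple $(a,\,3G/4,\,x)$.

**THEOREM 1.** *Let $F$ be entropy-smooth on $\Delta$, and let $X$ be as above. The method returns a point $w\in X\cap P$ with $F(w)\le\min_XF+\varepsilon$ after at most*

$$C\,(n/\varepsilon)^{1/3}\log^{2/3}(2n/\varepsilon)$$

*queries.*

*Proof.* Consider a phase whose initial triple satisfies (4.1). Whenever a center is needed, there is a point $u^0\in K(a+G/4)$. Then

$$\hat F\big(\tfrac23u^0+\tfrac13w\big)\le a+G/6+G/3=\lambda.$$

So $K(\lambda)$ contains a point which is at least $w/3$. With (4.1) this shows that $K(\lambda)\in\mathcal K(w)$, and the centers are well defined.

We next verify (4.1) for the new triple. If the phase ends because $K(a+G/4)$ is empty, then $\min_XF>a+G/4$. Neither $w$ nor the sum $a+G$ changes, so the other two conditions persist.

Suppose instead that the phase ends by (iii). Since $(1-\tau)^m=1/4$, every query in the phase satisfies $z\ge w/4$. For an accepted step from $x$ to $x^+$, the inequality $\log t\le t-1$ gives

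$$D(x^+,z)\le\sum(x_k^+-z_k)^2/z_k\le4\tau^2\|v^+-v\|_w^2\le4\tau^2r^2.$$

Also $\ell_z(x)\le F(x)$ and $\ell_z(v^+)\le\lambda$. By (2.1),

$$F(x^+)-\lambda\le(1-\tau)(F(x)-\lambda)+4\tau^2r^2.$$

Initially $F(x)-\lambda\le G/2$. Since $\tau\le2/m$, after $m$ accepted steps we have

$$F(x)-\lambda\le G/8+4\tau r^2\le G/4.$$

Thus $F(x)\le a+3G/4$.

For the third condition, note that the final point is $x=\frac14w+\frac34\bar v$, where $\bar v$ is a convex combination of the accepted centers. Each of these satisfies (3.2) on the final set $K(\lambda)$. By convexity of $t\to1/t$, so does $\bar v$. Hence

$$\sum u_k/x_k\le8n/3,\qquad\forall u\in K(\lambda).$$

The final set $K(a+G/4)$ contains a point $u^0$. If $u\in K(a+3G/4)$, then $(u+u^0)/2\in K(\lambda)$, and therefore $\sum u_k/x_k\le16n/3\le9n$. Thus (4.1) is preserved with no deterioration of its constant. In particular, the output has the asserted accuracy.

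Finally we count queries. During a phase $G>\varepsilon$, so $r\ge\sqrt\varepsilon/8$. Proposition 3(b) therefore applies with

$$R^2=4\log\big(96\sqrt{n/\varepsilon}\big)\le C\Lambda.$$

It bounds the number of rejected steps by

$$C\Lambda\sqrt{n/(Gm)}\le Cm.$$

At most one query in the phase is neither accepted nor rejected. Since $G\le2\log n\le n$ and $\Lambda\ge1$, the whole phase uses at most $C(n\Lambda^2/G)^{1/3}$ queries. Each phase multiplies $G$ by $3/4$, and summing the resulting geometric series proves the theorem.

## 5. Lower bounds.

Both lower bounds come from the following game. For $t=1,\dots,T$, a point $z^t\in\Delta^\circ$ is presented. A *rule* then chooses a vector $p^t\in[1/2,2]^n$, using only $z^1,\dots,z^t$. Put

$$f_t(x)=\max_{s\le t}\langle p^s,x\rangle,$$

and let $(x^t,y^t)$ be the pair (1.1) for $f_t$ at $z^t$. Thus

$$y^t\in\operatorname{conv}\{p^1,\dots,p^t\},\qquad x^t=z^t/y^t,\qquad f_t(x^t)=1.$$

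**LEMMA 1.** *Let $\gamma>0$. Suppose that a rule ensures, for every sequence $z^1,\dots,z^T$, that*

(a) $\langle p^s,x^t\rangle\le\langle p^t,x^t\rangle$ *whenever $t<s\le T$;*

(b) $|x^t|\le\langle p^t,x^t\rangle$ *for every $t$;*

(c) $f_T(u)\le1-\gamma$ *for some $u\in\Delta$.*

*Then $N_M(n,\varepsilon)\ge T$ and $N_S(n,\varepsilon)\ge T$ for every $\varepsilon<\gamma$.*

*Proof.* Let $f=f_T$, with associated functions $\varphi$ and $\mu$. By (a), $f(x^t)=f_t(x^t)$. Since $f\ge f_t$, it follows that $y^t\in\partial f(x^t)$. By homogeneity, $(\sigma x^t,y^t)$ is the pair (1.1) for $f$ at $\sigma z^t$, for every $\sigma>0$.

For $(M)$, take the instance $\tilde f(x)=\max\{f(x),|x|-\gamma\}$. By (c), its optimal value is $-\gamma$ and is attained at $u$. By (b), it agrees with $f$ near $\sigma x^t$. Hence the answer to the query $\sigma z^t$ is $(\sigma x^t,y^t,\sigma)$.

For $(S)$, take the restriction $F$ of $\mu$ to $\Delta$. By (2.3), $F(u)\le-\gamma$. By (2.2),

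$$\mu(z)=\max\{\langle z,\log y\rangle: y\in\operatorname{conv}\{p^1,\dots,p^T\}\}, \tag{5.1}$$

and the tangent at $z^t$ is $\langle\cdot,\log y^t\rangle$. In both problems, therefore, the $t$-th answer is already determined at time $t$, and the game can be played against any method.

Suppose that a method makes fewer than $T$ queries. By adding idle queries we may assume that it makes $T-1$. Let its output be $\hat z\in Q$, and finish the game by taking for $z^T$ the normalization of $\hat z+\delta e$, where $\delta>0$.

By (2.3) and (b), $\mu(z^T)\ge\varphi(x^T)\ge0$. Formula (5.1) then gives

$$\mu(\hat z)\ge\mu(\hat z+\delta e)-n\delta\ge-n\delta.$$

Also $\tilde f(\hat z)-|\hat z|\ge\varphi(\hat z)\ge\mu(\hat z)$. In either problem the error is at least $\gamma-n\delta$, which exceeds $\varepsilon$ for small $\delta$.

In the first rule, each unused coordinate is charged for the weight which the queries have placed on it. The charge is quadratic in the slope of the linear pieces, and this produces the exponent $1/3$.

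**THEOREM 2.** *Let $T$ be a positive integer. If $n\ge16T$ and*

$$\varepsilon<\min\Big\{\frac1{8T},\ \frac n{16T^3}\Big\},$$

*then $N_M(n,\varepsilon)\ge T$ and $N_S(n,\varepsilon)\ge T$.*

*Proof.* Put $\theta=\min\{1/4,\,n/(8T^2)\}$ and $\gamma=\theta/(2T)$, so that $\varepsilon<\gamma$. Define

$$\beta_k^t=\frac1{1-\gamma}\prod_{s<t}(1-3\theta^2z_k^s).$$

At time $t$, choose among the indices not yet used an index $k_t$ maximizing

$$\beta_k^t\Big(1-\frac{\theta z_k^t}{1-\theta}\Big).$$

Call the maximum $M_t$. With $e_k$ the $k$-th unit vector, set

$$p^t=\beta_{k_t}^t(e-\theta e_{k_t}).$$

We first show that $M_t\ge1$. There are at least $n-T$ unused indices, and $n-T\ge\max\{15T,\,15n/16\}$. So one of them satisfies

$$3\theta^2\sum_{s<t}z_k^s+\frac43\theta z_k^t\le\frac{3\theta^2T+4\theta/3}{n-T}\le\frac{2\theta}{5T}+\frac{4\theta}{45T}\le\gamma.$$

Since $\prod(1-\alpha_i)\ge1-\sum\alpha_i$ for $\alpha_i\in[0,1]$, this gives $M_t\ge1$. In particular $1\le\beta_{k_t}^t\le8/7$, so $p^t\in[1/2,2]^n$.

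The vector $y^t$ is a positive multiple of a vector in $[1-\theta,1]^n$. Hence $\bar x=x^t/|x^t|$ satisfies

$$(1-\theta)z_k^t\le\bar x_k\le z_k^t/(1-\theta),\qquad\forall k. \tag{5.2}$$

It follows that $\langle p^t,\bar x\rangle\ge M_t\ge1$, which is condition (b) of Lemma 1.

For (a), let $s>t$, and write $k=k_s$ and $\alpha=z_k^t$. By (5.2),

$$\langle p^s,\bar x\rangle\le\beta_k^t(1-3\theta^2\alpha)\big(1-\theta(1-\theta)\alpha\big).$$

Because $\theta\le1/4$, we have $1-\theta(1-\theta)\alpha\ge13/16$ and

$$\frac\theta{1-\theta}-\theta(1-\theta)\le\frac73\theta^2\le3\cdot\frac{13}{16}\,\theta^2.$$

The index $k$ was unused at time $t$. Consequently,

$$\langle p^s,\bar x\rangle\le\beta_k^t\Big(1-\frac{\theta\alpha}{1-\theta}\Big)\le M_t\le\langle p^t,\bar x\rangle.$$

Finally, let $u$ be uniform on $\{k_1,\dots,k_T\}$. Then $f_T(u)\le(1-2\gamma)/(1-\gamma)\le1-\gamma$. This is (c), and Lemma 1 applies.

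To gain a logarithm, we replace each coordinate by a block in which one useful coordinate stays hidden for many queries.

**THEOREM 3.** *Let $I$ and $J$ be positive integers. If $n\ge5I^2J\,7^J$ and $\varepsilon<1/(4I)$, then $N_M(n,\varepsilon)\ge IJ$ and $N_S(n,\varepsilon)\ge IJ$.*

*Proof.* Put $T=IJ$ and $\gamma=1/(4I)$. For an index set $A$, let $e_A$ be its indicator vector and write $z(A)=\langle e_A,z\rangle$. Fix $5I^2J$ disjoint blocks of $7^J$ indices. For each block $B$, put

$$\beta_B^t=\exp\Big(\gamma-\sum_{s<t}z^s(B)\Big).$$

Divide the game into $I$ stages of $J$ steps. At the first step of a stage, select the unused block $A_0$ with the largest current value of $\beta_B^t$. Call this value $\beta$ and keep it fixed throughout the stage. At least $4I^2J$ blocks are unused, and the total weight of all queries is at most $T$. Therefore

$$1\le\beta\le\exp\gamma<4/3.$$

Suppose that time $t$ is the $j$-th step of the stage. Let $A_j$ consist of the $7^{J-j}$ indices of $A_{j-1}$ at which $z^t$ is smallest, and set

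$$p^t=\beta\big(e+\tfrac12e_{A_{j-1}\setminus A_j}-\tfrac12e_{A_j}\big)\in[1/2,2]^n.$$

Write $z=z^t$ and $x=x^t$. The vector $y^t$ has the form $\bar\beta(e+g)$, where $\bar\beta>0$, $\|g\|_\infty\le1/2$, and $g$ vanishes on the unused blocks. Thus

$$\tfrac23z\le\bar\beta x\le2z,\qquad\text{and}\qquad\bar\beta x=z\ \text{ on the unused blocks}. \tag{5.3}$$

By construction $z(A_{j-1}\setminus A_j)\ge6z(A_j)$. So (5.3) gives $x(A_{j-1}\setminus A_j)\ge2x(A_j)$, and hence

$$\langle p^t,x\rangle\ge\beta\big(|x|+\tfrac12x(A_j)\big). \tag{5.4}$$

This proves condition (b) of Lemma 1. It also proves (a) when $s$ is a later step of the same stage, because then $p^s\le\beta(e+\frac12e_{A_j})$.

Now let $s$ belong to a later stage, with block $B'$ and factor $\beta'$. The block $B'$ was available when $A_0$ was selected, so $\beta'\le\beta\exp(-z(B'))$. By (5.3), $x(B')\le\frac32z(B')|x|$. Therefore

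$$\langle p^s,x\rangle\le\beta'\big(1+\tfrac34z(B')\big)|x|\le\beta|x|,$$

and (5.4) gives (a) in this case too.

Each stage ends with a singleton $A_J$. Let $u$ be uniform on these $I$ indices. Then $\langle p^t,u\rangle\le(1-2\gamma)\exp\gamma\le1-\gamma$ for every $t$. This is (c), and Lemma 1 completes the proof.

## 6. The resulting complexity and the contrast with Moreau's mapping.

Let $N(n,\varepsilon)$ denote either of the deterministic query complexities $N_M(n,\varepsilon)$ and $N_S(n,\varepsilon)$, and put

$$\Gamma=\min\{1/\varepsilon,\ (n/\varepsilon)^{1/3},\ n\}.$$

**THEOREM 4.** *Let $n\ge16$ and $0<\varepsilon\le1/16$. Then*

$$\Gamma/32\le N(n,\varepsilon)\le C\,\Gamma\log(n/\varepsilon). \tag{6.1}$$

*If in addition $n\ge\varepsilon^{-2}$, then*

$$c\,\frac{\log(2n\varepsilon^2)}\varepsilon\le N(n,\varepsilon)\le\Big\lceil\frac{1+\log n}\varepsilon\Big\rceil. \tag{6.2}$$

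*Proof.* The upper bounds follow from Proposition 2 and Theorem 1, with Proposition 1 used to pass from $(S)$ to $(M)$.

For the lower bound in (6.1), apply Theorem 2 with $T=\lceil\Gamma/32\rceil$. Its hypotheses are immediate if $T=1$. Otherwise $T\le\Gamma/16$, and so

$$16T\le n,\qquad 1/(8T)\ge2\varepsilon,\qquad n/(16T^3)\ge256\varepsilon.$$

Now let $n\ge\varepsilon^{-2}$, so that $\Gamma=1/\varepsilon$. If $n\varepsilon^2<35$, the lower bound in (6.2) follows from (6.1). Otherwise take

$$I=\lfloor1/(5\varepsilon)\rfloor,\qquad J=\lfloor\log_{35}(n\varepsilon^2)\rfloor.$$

Both are positive, $\varepsilon<1/(4I)$, and $5I^2J\,7^J\le\varepsilon^{-2}35^J\le n$. Theorem 3 gives $N\ge IJ$, as required.

**COROLLARY 4A.** *Let $n$ and $\varepsilon$ be as in Theorem 4, and fix $\delta>0$. If $n\ge\varepsilon^{-2-\delta}$, then $N(n,\varepsilon)$ has the order $(\log n)/\varepsilon$, with constants depending only on $\delta$. This order is attained for $(M)$ by McLinden's iteration and for $(S)$ by mirror descent. If $n\le\varepsilon^{-2+\delta}$, then*

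$$N(n,\varepsilon)\le C\varepsilon^{-1+\delta/3}\log^{2/3}(1/\varepsilon).$$

*Proof.* In the first case $n\varepsilon^2\ge n^{\delta/(2+\delta)}$, so (6.2) and Proposition 2 apply. In the second, use Theorem 1 and Proposition 1.

Moreau's mapping admits the accelerated count $1/\sqrt\varepsilon$ in every dimension [8]. For its multiplicative analogue, the exponent of $1/\varepsilon$ rises from $1/2$ to $1$ as $n$ grows from $\varepsilon^{-1/2}$ to $\varepsilon^{-2}$. Two examples illustrate the upper bound.

**EXAMPLE 1.** For a finite channel with $n$ inputs, let $F(z)$ be minus the mutual information under the input distribution $z$. This function is convex. So is $H-F$, which is minus the conditional entropy of the input given the output. A query requires the same quantities as one Blahut-Arimoto step. By Theorem 1, at most $C(n/\varepsilon)^{1/3}\Lambda^{2/3}$ such evaluations determine the capacity within $\varepsilon$, regardless of the number of outputs.

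**EXAMPLE 2.** Let $f$ be the maximum of finitely many linear functions with positive coefficients, and put $K=\{x\in Q:f(x)\le1\}$. For $z\in\Delta^\circ$, the point $x^z$ is the Pareto optimal point of $K$ maximizing $\prod x_k^{z_k}$, of the kind studied in [15, §§4 and 5].

Jensen's inequality gives $\mu(z)\ge-\log|x^z|$. Applied to (2.2), it also gives $\mu(x/|x|)\le-\log|x|$ for nonzero $x\in K$. By Theorem 1, at most $C(n/\varepsilon)^{1/3}\Lambda^{2/3}$ weighted product maximizations therefore produce a point of $K$ whose coordinate sum is at least $\exp(-\varepsilon)$ times the largest possible.

Three questions remain open here. The first is the exact logarithmic factor when $n$ is below or near $\varepsilon^{-2}$. The second is whether the lower bounds hold for randomized methods. The third concerns arithmetic cost: the centers of §3 are Gaussian averages of solutions to auxiliary convex programs, and we do not know whether the bound of Theorem 1 can be reached with nearly linear work per query.

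## REFERENCES

1. J. M. Aguirre and D. M. Ostrovskii, *Entropy-smooth convex optimization cannot be accelerated*, arXiv:2607.27476, 2026.

2. H. H. Bauschke, J. Bolte and M. Teboulle, *A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications*, Math. Oper. Res., **42** (2017), 330–348.

3. B. Birnbaum, N. R. Devanur and L. Xiao, *Distributed algorithms via gradient descent for Fisher markets*, Proc. 12th ACM Conference on Electronic Commerce, 2011.

4. S. Bubeck, *Convex optimization: algorithms and complexity*, Found. Trends Mach. Learn., **8** (2015), 231–357.

5. S. Bubeck, B. Klartag, Y. T. Lee, Y. Li and M. Sellke, *Chasing nested convex bodies nearly optimally*, Proc. ACM-SIAM Symposium on Discrete Algorithms, 2020.

6. R.-A. Dragomir, A. B. Taylor, A. d'Aspremont and J. Bolte, *Optimal complexity and certification of Bregman first-order methods*, Math. Program., **194** (2022), 41–83.

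7. P. P. B. Eggermont, *Multiplicative iterative algorithms for convex programming*, Linear Algebra Appl., **130** (1990), 25–42.

8. O. Güler, *New proximal point algorithms for convex minimization*, SIAM J. Optim., **2** (1992), 649–664.

9. C. Guzmán and A. Nemirovski, *On lower complexity bounds for large-scale smooth convex optimization*, J. Complexity, **31** (2015), 1–14.

10. F. Hanzely, P. Richtárik and L. Xiao, *Accelerated Bregman proximal gradient methods for relatively smooth convex optimization*, Comput. Optim. Appl., **79** (2021), 405–440.

11. A. N. Iusem, B. F. Svaiter and M. Teboulle, *Entropy-like proximal methods in convex programming*, Math. Oper. Res., **19** (1994), 790–814.

12. G. Lan, *Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization*, Math. Program., **149** (2015), 1–45.

13. T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov and D. Dvinskikh, *The complexity of convex optimization with mismatched geometry*, arXiv:2609.32910, 2026.

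14. H. Lu, R. M. Freund and Yu. Nesterov, *Relatively smooth convex optimization by first-order methods, and applications*, SIAM J. Optim., **28** (2018), 333–354.

15. L. McLinden, *An analogue of Moreau's proximation theorem, with application to the nonlinear complementarity problem*, Pacific J. Math., **88** (1980), 101–161.

16. J.-J. Moreau, *Proximité et dualité dans un espace hilbertien*, Bull. Soc. Math. France, **93** (1965), 273–299.

17. M. Sellke, *Chasing convex bodies optimally*, Proc. ACM-SIAM Symposium on Discrete Algorithms, 2020.
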